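# An $\Omega(n^{3/2})$ Communication Bound for Sparse Constant-Stretch Spanners in Asynchronous and Polynomial-Time $\mathsf{KT}_1$ Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the communication needed to construct a spanner when every node initially knows the IDs of its neighbors. Robinson (SODA 2021) proved a lower bound of $\tilde\Omega(n^{1+1/(2t)}/t^2)$ bits for $(2t-1)$-spanners with roughly $n^{1+1/t}$ edges. We prove a lower bound of $\Omega(n^{3/2}/t^9)$ bits for $2\le t\le n^{1/20}$, so the exponent of $n$ no longer decays with the stretch. The bound holds for randomized algorithms that err with probability $1/4$, even if the spanner may have $10^{-6}n^2/t$ edges. It applies to event-driven algorithms in the asynchronous clique, and to $\mathrm{poly}(n)$-round algorithms in the congested clique and the $\mathsf{CONGEST}$ $\mathsf{KT}_1$ model. As in Robinson's work, each message carries its sender's ID. For constant stretch, we also obtain $\tilde\Omega(\sqrt n)$ round lower bounds in the node-capacitated clique and in push-pull gossip with $O(\log n)$-bit messages.

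The algorithms are classical, but the proof uses quantum information. We represent a set of inputs consistent with a transcript by a unit vector, and use Holevo's bound to show that a long-range edge can be inserted without changing the transcript.

## 1 Introduction

A *$(2t-1)$-spanner* of an unweighted graph $G$ is a spanning subgraph in which every distance is at most $2t-1$ times the corresponding distance in $G$. Every $n$-node graph has such a spanner with $O(n^{1+1/t})$ edges. The algorithm of Baswana and Sen [BS07] finds one of nearly this size in $O(t^2)$ rounds, but it communicates over every edge. We ask how much of this communication is necessary.

We work under the $\mathsf{KT}_1$ assumption [AGPV90], where each node starts with the IDs of its neighbors. Both endpoints of an edge can then name it without communicating, which makes hashing very effective. King, Kutten, and Thorup [KKT15] used this to find a minimum spanning tree with $\tilde O(n)$ messages. The same feature obstructs lower bounds, since the input of any one node is determined by the inputs of the others.

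Robinson [Rob21] obtained the first superlinear bound for spanners in this setting. He introduced the *local information cost* ($\mathsf{LIC}$) and showed that it is $\Omega(n^{1+1/(2t)}\log n/t^2)$ for spanners with $O(n^{1+1/t+1/(16(2t-1)^2)})$ edges. His result assumes that $2\le t=O((\log n/\log\log n)^{1/3})$ and that the algorithm succeeds with high probability. To our knowledge, the resulting communication bounds are the best published ones. Their exponent is at most $5/4$ and tends to $1$ as $t$ grows. This leaves open whether a large constant stretch permits almost linear communication. We show that it does not.

### 1.1 Our Results

Call an algorithm a *sparse $(2t-1)$-spanner algorithm* if, on every $n$-node graph, it outputs with probability at least $3/4$ a $(2t-1)$-spanner with at most $10^{-6}n^2/t$ edges. For large $n$, this includes the algorithms considered in [Rob21]. For $2\le t\le n^{1/20}$, we prove the following bounds for such algorithms (Theorems 2–4).

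| Model | [Rob21] | This paper |
|---|---|---|
| Asynchronous clique (bits) | $\Omega(n^{1+1/(2t)}\log n/t^2)$ | $\Omega(n^{3/2}/t^9)$ |
| Congested clique and $\mathsf{CONGEST}$ $\mathsf{KT}_1$, $\mathrm{poly}(n)$ rounds (bits) | $\Omega(n^{1+1/(2t)}/(t^2\log n))$ | $\Omega(n^{3/2}/t^9)$ |
| Node-capacitated clique (rounds) | $\Omega(n^{1/(2t)}/(t^2\log^4 n))$ | $\Omega(\sqrt n/(t^9\log^2 n))$ |
| Gossip with $O(\log n)$-bit messages (rounds) | $\Omega(n^{1/(2t)}/(t^2\log^3 n))$ | $\Omega(\sqrt n/(t^9\log n))$ |

In the first two rows, the bound is $n^{3/2-o(1)}$ for every stretch $n^{o(1)}$. This includes logarithmic stretch, for which spanners with $O(n)$ edges exist. We use no assumption on the existence of dense graphs of high girth.

Open Problem 3 of [Rob21] asks whether $\tilde O(n^{1+1/(2t)})$ bits and polynomially many rounds suffice for a spanner with $O(n^{1+1/t+\epsilon})$ edges. The answer is negative for all fixed $t\ge2$ and $\epsilon<1-1/t$. We do not know whether the exponent $3/2$ is optimal.

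### 1.2 Technical Approach

We place the nodes at random into layers arranged on a cycle, and join consecutive layers by dense random bipartite graphs. An additional edge between opposite layers must belong to the spanner. Our goal is to insert such an edge, and adjust other edges, so that no message changes.

Suppose that an average node communicates $d$ bits. We first treat an edge $uv$ between consecutive layers. An entropy argument shows that its insertion can be compensated by changing edges at a set of about $k\gg d$ *hubs*. We can then delete $uv$ again and compensate at a second set of hubs. At $u$, the combined effect is a permutation $\sigma_{uv}$ of the possible neighborhoods among the hubs, and similarly at $v$. Applying both permutations almost preserves the set of inputs consistent with the transcript.

The main step extends this invariance to distant pairs. We view the normalized indicator vector of that set as a quantum state and measure the eigenvalues $\theta_{uv}$ and $\theta_{vu}$ of the two permutations. Invariance means that $\theta_{uv}\theta_{vu}\approx1$. By measuring about $\sqrt n$ other nodes, we obtain a prediction of $\theta_{uv}^{-1}$. If $k\ll\sqrt n$, these measurements hardly notice when $u$ moves to the next layer on its side. We can therefore move $u$ away from $v$ one step at a time, at a small additive loss per step. The conditions $d\ll k\ll\sqrt n$ account for the exponent $3/2$.

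### 1.3 Can We Use the Local Information Cost?

Robinson observes, using secure computation [PY19], that the local information cost cannot give bounds exceeding the total output size. For spanners, this limits the method to $\tilde O(n^{1+1/t})$ bits. We therefore bound communication directly and make no claim of a larger $\mathsf{LIC}$. Combined with his observation, Theorem 2 separates the two measures polynomially for every fixed $t\ge3$, which answers Open Problem 2 of [Rob21] negatively.

A reduction that splits the nodes between two players also falls short, since they can compute a $3$-spanner with $O(n\log n)$ bits [Rob21].

### 1.4 Additional Related Work

Our graph is a variant of the distribution that Filtser, Kapralov, and Nouri [FKN21] conjectured to be hard for linear sketches. Similar graphs underlie the lower bounds for restricted classes of linear sketches in [CKL22, AKY23]. Here the algorithm may be nonlinear and interactive. Fernandez, Woodruff, and Yasuda [FWY20] study spanners when the edges, rather than the nodes, are distributed among players. Dufoulon et al. [DPP+24] prove message lower bounds for other graph optimization problems.

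On the algorithmic side, [GK18, GP18, IKM26] construct sparse subgraphs with few messages under the $\mathsf{KT}_1$ assumption, allowing polynomial additive distortion. With messages of unbounded size, constant stretch is possible with $O(n^{1+\epsilon})$ messages [BEIK19].

Conditioning on a few variables to remove correlations is a known technique; see Raghavendra and Tan [RT12]. The first step of Lemma 8 follows the proof of the quantum de Finetti theorem of Brandão and Harrow [BH13]. Lemma 7 is a form of Nayak's random access code bound [Nay99] and of information causality [PPK+09]. Quantum arguments have given classical lower bounds before, for example in [KdW04].

### 1.5 Roadmap

Section 2 defines the models, and Section 3 introduces a cost measure that covers all of them. Section 4 describes the input distribution and handles edges between consecutive layers. Section 5 proves the main theorem and derives the bounds for each model. The appendix lists the facts (F1)–(F5) from information theory that we use.

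## 2 Distributed Computing Models

The input is an undirected, unweighted graph $G$ on $n$ nodes with IDs $1,\dots,n$. Each node $w$ knows $n$, its own ID, and the IDs in its neighborhood $N(w)$. All nodes share a random string, which can also supply private coins. Each node outputs some of its incident edges, and the spanner is the union of these outputs. Every message includes the sender's ID and thus has $\Omega(\log n)$ bits.

In the *asynchronous clique*, any two nodes can exchange messages, and an adversary controls the delays. Algorithms are event-driven: a node acts when it starts and when it receives a message.

In the *congested clique*, computation proceeds in rounds, and each node may send an $O(\log n)$-bit message to each other node per round. The $\mathsf{CONGEST}$ $\mathsf{KT}_1$ model restricts these messages to the edges of $G$. The *node-capacitated clique* [AGG+19] allows each node only $O(\log n)$ such messages per round. In *push-pull gossip* with limited bandwidth [HMS18], each node initiates one exchange of $O(\log n)$ bits per round.

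We measure the number of bits or messages in expectation over the coins, for a worst-case input and schedule. Our bounds thus also apply to worst-case complexity. Logarithms are to base $2$.

## 3 Transcript Cost

In the asynchronous model we fix one schedule: the nodes start in order of their IDs, and then messages are delivered one at a time in the order in which they were sent.

The *local transcript* $\Pi_w$ lists, in order, the messages that $w$ sends and receives, with their senders and recipients. In the synchronous models it also records their round numbers. We encode it by a prefix-free code and write $|\Pi_w|$ for its length. The *transcript* is $\Pi=(\Pi_w)_w$. The output of $w$ is determined by the coins, its ID, $N(w)$, and $\Pi_w$.

**Definition 1.** The *transcript cost* of an algorithm is the maximum of $\mathbf E\sum_w|\Pi_w|$ over all input graphs.

Fix the coins and a transcript $\pi$ that occurs on some graph. We say that $w$ *accepts* a set $N$ of IDs under $\pi$ if, on input $N$ and with the incoming messages recorded in $\pi_w$, it sends exactly the messages recorded in $\pi_w$. This depends on $\pi$ only through $\pi_w$.

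**Lemma 1.** *If every node $w$ accepts $N_w$ under $\pi$, then running the node programs on the inputs $(N_w)_w$ produces $\pi$. This holds even if these inputs do not form a graph. In particular, a graph produces $\pi$ if and only if all nodes accept their neighborhoods.*

*Proof.* Compare the run with an execution that produces $\pi$, and use induction over rounds or events. If the two agree so far, then the nodes that act next receive the same messages in both. Since they accept their inputs, they also send the same messages. The "only if" direction is immediate. ∎

### 3.1 Lower Bounds for Distributed Algorithms via Transcript Cost

**Lemma 2.** *An asynchronous algorithm that sends $B$ bits has transcript cost $O(n+B)$. A $\tau$-round congested clique algorithm that sends $M$ messages has transcript cost $O(n+M\log(n\tau))$.*

*Proof.* Each message appears in two local transcripts. A self-delimiting entry for a $b$-bit message takes $O(b+\log n)=O(b)$ bits, plus $O(\log\tau)$ bits if it has a round number. Each local transcript also needs an end marker of constant length. ∎

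## 4 A Lower Bound Construction for Spanners

Let $n$ be sufficiently large and $2\le t\le n^{1/20}$. Set

$$
T=2t+1,\quad \zeta=10^{-5},\quad m=\lfloor n/8\rfloor,\quad
k=\Big\lfloor\frac{\zeta\sqrt m}{T^4}\Big\rfloor,\quad
\delta=\frac{\zeta}{T^2},\quad d=\frac{\delta^2k}{T}. \tag{1}
$$

Then $d=\Theta(\sqrt n/t^9)$, $k^2\le m$, and $\max\{d,\log T\}\le k$.

Take two sets of nodes $U$ and $V$, the *sides*, each of size $\lfloor n/2\rfloor$. If $n$ is odd, the remaining node is isolated. A *sample* $\omega=(R,a,y)$ consists of three independent parts:

- $R$ contains the algorithm's coins and a uniformly random assignment of IDs.
- Each $w\in U\cup V$ gets an independent uniform *label* $a_w\in\mathbb Z_T$.
- Each pair $(u,v)\in U\times V$ gets an independent fair bit $y_{uv}=y_{vu}$.

The pair $(u,v)$ is *near* if $a_u-a_v\in\{0,1\}$. The graph $G=G(\omega)$ consists of the near pairs with $y_{uv}=1$. The labels are not given to the nodes. For a pair $(u,v)$, define the events

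$$
E_{p,q}=\{a_u=p,\ a_v=q,\ y_{uv}=0\},\qquad E^+_{p,q}=\{a_u=p,\ a_v=q,\ y_{uv}=1\}.
$$

Each has probability $1/(2T^2)$.

**Lemma 3.** *If $a_u=t+1$ and $a_v=0$, then every $(2t-1)$-spanner of $G\cup\{uv\}$ contains $uv$.*

*Proof.* Place each $w\in U$ at position $2a_w$ and each $w\in V$ at position $2a_w+1$ on a cycle of length $2T=4t+2$. Edges of $G$ join consecutive positions. The positions of $u$ and $v$ are at distance $2t+1$, so $G$ has no shorter path between them. ∎

We use two symmetries. First, permuting the nodes within a side, along with their IDs, labels, and bits, preserves the distribution and merely permutes the local transcripts. Second, adding a constant to all labels changes neither the distribution nor the graph. We call this a *rotation*.

From here to the end of Section 5.1, fix an algorithm of transcript cost at most $d\lfloor n/2\rfloor$, and let $\Pi$ be its transcript on $G$. By symmetry and (F1),

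$$
\mathbf H[\Pi_w]\le\mathbf E|\Pi_w|\le d\qquad\text{for all }w\in U\cup V. \tag{2}
$$

Unless stated otherwise, acceptance refers to $\Pi$. The next lemma bounds the effect of ignoring the acceptance conditions of a few nodes.

**Lemma 4.** *Fix $I\subseteq U\times V$ and $K\subseteq U\cup V$. Let $D$ consist of $R$, $a$, and the bits outside $I$. Let $\mathcal P_K$ be the set of values of $y_I$ for which, with $D$ unchanged, all nodes outside $K$ accept. Given $(D,\Pi)$, the vector $y_I$ is uniform on $\mathcal P_\emptyset$. Moreover,*

$$
\mathbf E\log\frac{|\mathcal P_K|}{|\mathcal P_\emptyset|}\le|K|\,d .
$$

*Proof.* Fix $D$. By Lemma 1, the values of $y_I$ that produce a possible transcript $\pi$ are exactly those in $\mathcal P_\emptyset(\pi)$. This gives the first claim, and $\Pr[\Pi=\pi\mid D]=2^{-|I|}|\mathcal P_\emptyset(\pi)|$.

If $\pi\ne\pi'$ agree on $K$, then $\mathcal P_K(\pi)$ and $\mathcal P_K(\pi')$ are disjoint. Otherwise every node would have an input that it accepts under both transcripts, contradicting Lemma 1. Writing $|\pi_K|=\sum_{w\in K}|\pi_w|$ and using Kraft's inequality, we get

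$$
\mathbf E\Big[2^{-|\Pi_K|}\frac{|\mathcal P_K|}{|\mathcal P_\emptyset|}\,\Big|\,D\Big]
=\sum_\pi2^{-|\pi_K|}\,2^{-|I|}|\mathcal P_K(\pi)|\le\sum_{\pi_K}2^{-|\pi_K|}\le1 .
$$

Jensen's inequality and (2) finish the proof. ∎

### 4.1 Inserting and Deleting an Edge

**Roles.** Fix five disjoint node sets, independently of the sample. The *hub* sets $H^1,H^2$ each have $k$ nodes per side. The *buffer* sets $B^1,B^2$ and the *main* set $S$ each have $m$ nodes per side. Put $S_U=S\cap U$ and $S_V=S\cap V$. For $c\in\{1,2\}$, we group the bits of $y$ as follows.

- For $w\in S$, the vector $X^c_w\in\{0,1\}^k$ holds the bits between $w$ and $H^c$. We write $X_w=(X_w^1,X_w^2)\in\mathcal X:=\{0,1\}^{2k}$, as well as $X^c=(X_w^c)_{w\in S}$ and $X=(X_w)_{w\in S}$.
- The vector $Y^c$ holds the bits inside $H^c$ and those between $H^c$ and $B^c$.
- The vector $F$ holds all other bits, including those inside $S$.

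Fix $(R,a,F,\Pi)$. Whether a node $w\in S$ accepts now depends only on $X_w$. Whether the nodes of $H^c\cup B^c$ accept depends only on $(X^c,Y^c)$. All other nodes accept.

Let $\mathcal Y^c(x^c)$ be the lexicographically ordered list of values of $Y^c$ for which all of $H^c\cup B^c$ accept when $X^c=x^c$. Let $J^c\ge1$ be the position of the actual $Y^c$ in $\mathcal Y^c(X^c)$, and put

$$
\Xi=(R,a,F,\Pi,J^1,J^2).
$$

By Lemma 1, given $\Xi$, the vector $X$ is uniform on

$$
\mathcal L=\big\{x\in\mathcal X^S:\ \text{each }w\in S\text{ accepts }x_w,\ \ |\mathcal Y^1(x^1)|\ge J^1,\ \ |\mathcal Y^2(x^2)|\ge J^2\big\}.
$$

**Local permutations.** Let $w,z\in S$ lie on opposite sides. For $x\in\mathcal X$, form the neighborhood that $w$ would have if $X_w=x$. Then force $z$ to be absent if $b=0$ and present if $b=1$, regardless of $a_z$ and $y_{wz}$. Let $A^b_{wz}$ be the set of $x$ for which $w$ accepts the result.

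A *$1$-slice* of a subset of $\mathcal X$ is obtained by fixing the second coordinate, and a *$2$-slice* by fixing the first. Using a fixed rule that depends only on $(A^0_{wz},A^1_{wz})$, choose two permutations of $\mathcal X$:

- $\alpha_{wz}$ changes only the first coordinate. It maps each $1$-slice of $A^0_{wz}$ onto a subset or a superset of the corresponding slice of $A^1_{wz}$.
- $\beta_{wz}$ changes only the second coordinate. It maps each $2$-slice of $A^1_{wz}$ onto a subset or a superset of the corresponding slice of $A^0_{wz}$.

Let $\sigma_{wz}=\beta_{wz}\circ\alpha_{wz}$. These permutations act on $\mathcal X^S$ through the entry of $w$. Let $C_0$ consist of $R$, $F$, and the labels outside $S$. We will repeatedly use the following consequence of the definitions:

$$
A^0_{wz},\,A^1_{wz},\,\alpha_{wz},\,\sigma_{wz}\ \text{ are determined by }\ C_0,\ a_w,\ \Pi_w,\ \text{and }N(w)\cap S. \tag{3}
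$$

**Insertion.** Fix $u\in S_U$, $v\in S_V$, and a sample $\omega$ with $y_{uv}=0$. Let $\tilde X=\alpha_{uv}\alpha_{vu}X$. The *insertion of $uv$ succeeds* if

$$
\tilde X_u\in A^1_{uv},\qquad \tilde X_v\in A^1_{vu},\qquad|\mathcal Y^1(\tilde X^1)|\ge J^1. \tag{4}
$$

In that case we obtain a sample $\tilde\omega$ by setting $y_{uv}=1$, replacing $X$ by $\tilde X$, and replacing $Y^1$ by the $J^1$-th entry of $\mathcal Y^1(\tilde X^1)$.

For a near pair with $y_{uv}=1$, we define the *deletion* of $uv$ in the same way, with $\beta,A^0,\mathcal Y^2,J^2$ in place of $\alpha,A^1,\mathcal Y^1,J^1$.

**Lemma 5.** *If the insertion succeeds, then the transcript on $G(\tilde\omega)\cup\{uv\}$ equals the transcript on $G(\omega)$. The map $\omega\mapsto\tilde\omega$ is a probability-preserving injection from the successful part of $E_{p,q}$ into $E^+_{p,q}$.*

*Proof.* By construction, every node accepts its neighborhood in $G(\tilde\omega)\cup\{uv\}$, so Lemma 1 gives the first claim. Hence $\tilde\omega$ determines the original $(R,a,F,\Pi)$, and with it the permutations and lists. From these we recover $X$, $J^1$, and $Y^1$, so the map is injective. It fixes $R$, and all values of $(a,y)$ are equally likely given $R$. ∎

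Our central quantity is

$$
\varepsilon(p,q)=\big(2\Pr[\sigma_{uv}\sigma_{vu}X\notin\mathcal L\mid E_{p,q}]\big)^{1/2}.
$$

All definitions above commute with permutations of $S_U$ and of $S_V$, so $\varepsilon(p,q)$ does not depend on the choice of $u$ and $v$. The main result of this section concerns near pairs.

**Lemma 6.** *Let $p-q\in\{0,1\}$. Given $E_{p,q}$, the insertion fails with probability at most $16\delta$. Moreover, $\varepsilon(p,q)\le8\sqrt\delta$.*

### 4.2 Proof of Lemma 6

Let $\mathsf{Near}$ be the event that $(u,v)$ is near; it has probability $2/T$. Write $b=y_{uv}$ and $x=(X^1_u,X^1_v)$. Let $\Gamma$ consist of $R$, $a$, $\Pi$, and all bits of $F$ and $X$ other than $b$ and $x$.

Fix a value of $\Gamma$ for which $\mathsf{Near}$ holds. Let $Q^b_u$ and $Q^b_v$ be the $1$-slices of $A^b_{uv}$ and $A^b_{vu}$ at $X_u^2$ and $X_v^2$, and put $Q^b=Q^b_u\times Q^b_v$. Let $g(x)$ denote $|\mathcal Y^1(X^1)|$ as a function of $x$. By Lemma 1, $(b,x,J^1)$ is uniform on the triples with $x\in Q^b$ and $1\le J^1\le g(x)$. Thus $(b,x)$ has the distribution

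$$
P(b,x)\ \propto\ g(x)\,\mathbf 1[x\in Q^b].
$$

Let $\mu_b$ be uniform on $Q^b$, or an arbitrary distribution if $Q^b$ is empty. Define

$$
P^*(b,x)=\tfrac12\mu_b(x),\qquad
\lambda_w=\frac{\big||Q^0_w|-|Q^1_w|\big|}{|Q^0_w|+|Q^1_w|}\quad\text{for }w\in\{u,v\}.
$$

**High-level Overview of the Proof.** We show that $b$ is almost unbiased, that $x$ is almost uniform on $Q^b$, and that $\lambda_u$ and $\lambda_v$ are small. Then $g$ is almost constant on $Q^0\cup Q^1$, so the permutations rarely violate (4).

**The bit $b$ is almost unbiased.** Apply Lemma 4 with $K=H^1\cup\{u,v\}$, where $I$ consists of the $(k+1)^2$ pairs inside $K$. Here $\mathcal P_K=\{0,1\}^I$. Hence the law of $y_I$ given $(D,\Pi)$ has expected divergence at most $2(k+1)d$ from uniform. By superadditivity (F2) and symmetry, the expected divergence for the single bit $b$ is at most $2d/(k+1)$. Since $\Gamma$ is a function of $(D,\Pi)$, convexity gives the same bound for $b$ given $\Gamma$.

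**The vector $x$ is almost uniform.** Put $B'=B^1\cup\{u,v\}$. Apply Lemma 4 with $K=H^1$, where $I$ consists of the pairs inside $H^1$ and those between $H^1$ and $B'$. Now $\mathcal P_K$ is a product set. It has one factor for each node of $B'$, namely the values of its $k$ bits that it accepts, and a full cube for the bits inside $H^1$.

Split $B'$ into $m+1$ pairs from $U\times V$, one of which is $(u,v)$. By superadditivity and symmetry, the law of $x$ given $(D,\Pi)$ has expected divergence at most $2kd/(m+1)\le2d/k$ from the uniform law on the factors of $u$ and $v$. On $\mathsf{Near}$, this uniform law is $\mu_b$. The pair $(\Gamma,b)$ is a function of $(D,\Pi)$ and determines $\mu_b$, so convexity lets us condition on $(\Gamma,b)$ instead.

Combining the two bounds by the chain rule, and using (1), gives

$$
\mathbf E\big[\mathbf D(P\|P^*)\mid\mathsf{Near}\big]\le\frac T2\cdot\frac{4d}k=2\delta^2 .
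$$

By Pinsker's inequality (F3),

$$
\mathbf E\big[\|P-P^*\|_1\mid\mathsf{Near}\big]\le2\delta. \tag{5}
$$

**The slices have similar sizes.** Consider the $k+1$ bits between $u$ and $(H^1\cap V)\cup\{v\}$, and let $D'$ be the rest of the sample. Let $Q$ be the set of values of these bits that $u$ accepts. Given $D'$, the observed value of $\Pi_u$ has probability at most $|Q|/2^{k+1}$. Therefore

$$
\mathbf E[k+1-\log|Q|]\le\mathbf H[\Pi_u\mid D']\le d .
$$

Let $h_z$ be the entropy of coordinate $z$ in a uniform element of $Q$. Subadditivity of entropy gives $\sum_z(1-h_z)\le k+1-\log|Q|$. By symmetry, $\mathbf E[1-h_v]\le d/k$.

On $\mathsf{Near}$ we have $Q=(Q^0_u\times\{0\})\cup(Q^1_u\times\{1\})$, and Pinsker's inequality gives $\lambda_u^2\le2(1-h_v)$. The same argument applies to $v$. Hence

$$
\mathbf E[\lambda_w\mid\mathsf{Near}]\le\sqrt{Td/k}=\delta\qquad\text{for }w\in\{u,v\}. \tag{6}
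$$

**The failure probability.** Let $\alpha$ be the permutation of the values of $x$ induced by $\alpha_{uv}\alpha_{vu}$. For each $w\in\{u,v\}$, the image of $Q^0_w$ and the set $Q^1_w$ are nested. Their uniform distributions therefore have total variation distance at most $2\lambda_w$, and so

$$
\sum_x\big(\mu_0(x)-\mu_1(\alpha x)\big)_+\le2\lambda_u+2\lambda_v .
$$

This also holds if a slice is empty, because then some $\lambda_w$ equals $1$.

For $x\in Q^0$, exactly $\big(g(x)-g(\alpha x)\mathbf 1[\alpha x\in Q^1]\big)_+$ values of $J^1$ violate (4). Consequently,

$$
\Pr[b=0,\text{ insertion fails}\mid\Gamma]=\sum_x\big(P(0,x)-P(1,\alpha x)\big)_+\le\|P-P^*\|_1+\lambda_u+\lambda_v .
$$

By (5) and (6), the average of this quantity given $\mathsf{Near}$ is at most $4\delta$. Given $\mathsf{Near}$, the event $\{a_u-a_v=p-q,\ b=0\}$ has probability $1/4$, and rotations do not affect success. Thus the insertion fails with probability at most $16\delta$ given $E_{p,q}$.

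Exchanging the two hub and buffer classes and the two values of $b$ shows that the deletion fails with probability at most $16\delta$ given $E^+_{p,q}$. By Lemma 5, the insertion at $\omega$ and the deletion at $\tilde\omega$ both succeed with probability at least $1-32\delta$ given $E_{p,q}$. The two operations preserve $\Pi$, $J^1$, and $J^2$, and together they restore $F$. Their result therefore has the original value of $\Xi$, with $X$ replaced by $\sigma_{uv}\sigma_{vu}X$. So this vector lies in $\mathcal L$, and $\varepsilon(p,q)^2\le64\delta$. ∎

## 5 The Transcript Cost of Spanners

**Theorem 1.** *For $2\le t\le n^{1/20}$, every sparse $(2t-1)$-spanner algorithm in the asynchronous clique or the congested clique has transcript cost $\Omega(n^{3/2}/t^9)$. The implied constant is absolute.*

### 5.1 Proof of Theorem 1

Suppose that the algorithm fixed in Section 4 is a sparse $(2t-1)$-spanner algorithm. We derive a contradiction. This proves the theorem, since $d\lfloor n/2\rfloor=\Theta(n^{3/2}/t^9)$.

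**High-level Overview.** We express $\varepsilon(p,q)$ through measurements of a vector that represents $\mathcal L$. Lemma 7 limits what such measurements reveal. Lemma 8 uses it to show that $\varepsilon(p,q)$ grows slowly with $p$. Lemma 9 shows that an endpoint is unlikely to output the inserted edge. Together, they give many executions that omit the edge required by Lemma 3.

**Measurements.** Given $\Xi$, define the unit vector

$$
\psi=|\mathcal L|^{-1/2}\sum_{x\in\mathcal L}e_x\ \in\ \bigotimes_{w\in S}\mathbb C^{\mathcal X},
$$

where the $e_x$ are the standard basis vectors. We call the tensor factor of $w$ its *register*. The permutation $\sigma_{wz}$ is a unitary operator on this register. Write its spectral decomposition as $\sum_\theta\theta\,\mathsf P_{wz}(\theta)$, where $|\theta|=1$.

For pairs $(w_1,z_1),\dots,(w_h,z_h)$ with distinct $w_j$, we define random variables $\theta_{w_jz_j}$ by

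$$
\Pr[\theta_{w_jz_j}=\theta_j\text{ for all }j\mid\Xi]=\Big\|\prod_j\mathsf P_{w_jz_j}(\theta_j)\,\psi\Big\|^2 .
$$

The projections commute because they act on different registers. Summing over one outcome gives the law obtained by omitting that measurement. We never use a joint distribution for two measurements of the same register.

Since $X$ is uniform on $\mathcal L$ given $\Xi$,

$$
\mathbf E\big[|\theta_{uv}\theta_{vu}-1|^2\mid\Xi\big]=\|\sigma_{uv}\sigma_{vu}\psi-\psi\|^2=2\Pr[\sigma_{uv}\sigma_{vu}X\notin\mathcal L\mid\Xi].
$$

With the notation $\|f\|_{p,q}=\mathbf E[|f|^2\mid E_{p,q}]^{1/2}$, this gives

$$
\varepsilon(p,q)=\|\theta_{uv}\theta_{vu}-1\|_{p,q}. \tag{7}
$$

**Lemma 7.** *Fix $K\subseteq S$, and let $C$ and $M$ be functions of $\Xi$. Let $\Lambda_1,\dots,\Lambda_h$ be determined by $\Xi$ and the outcome of a measurement of the registers outside $K$. For each $j$ separately, let $O_j$ be the outcome of a measurement of the registers in $K$ that is determined by $(j,C,M)$. Then*

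$$
\sum_{j=1}^h\mathbf I[\Lambda_j:M,O_j\mid C,\Lambda_{<j}]\le\mathbf H[M]+2k|K| .
$$

*If the $\Lambda_j$ are independent given $C$, the bound also holds without conditioning on $\Lambda_{<j}$.*

*Proof.* The $j$-th term equals

$$
\mathbf I[\Lambda_j:M\mid C,\Lambda_{<j}]+\mathbf I[\Lambda_j:O_j\mid C,M,\Lambda_{<j}].
$$

The first summands add up to at most $\mathbf H[M]$.

Consider the reduced density matrix on $K$ after the measurement outside $K$. Let $\rho_j$ be its conditional expectation given $(C,M,\Lambda_1,\dots,\Lambda_j)$. Once $(C,M)$ is fixed, so is the measurement producing $O_j$. Holevo's bound (F5) thus limits the second summand to

$$
\mathbf E\,\mathbf H_{\rm vN}(\rho_{j-1})-\mathbf E\,\mathbf H_{\rm vN}(\rho_j).
$$

These differences telescope to at most $\log|\mathcal X^K|=2k|K|$. Finally, if $\Lambda_j$ is independent of $\Lambda_{<j}$ given $C$, then removing $\Lambda_{<j}$ from the conditioning cannot increase the $j$-th term. ∎

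For $u\in S_U$, let $C_u$ consist of $C_0$ and the labels of those $z\in S_V$ with $y_{uz}=1$. Together with $a_u$, it determines $N(u)\cap S$. By (3), the triple $(C_u,a_u,\Pi_u)$ determines $\sigma_{uz}$ for all $z\in S_V$.

**Lemma 8.** *For all $i,q\in\mathbb Z_T$, we have $\varepsilon(i+1,q)\le\varepsilon(i,q)+80\sqrt\delta$.*

*Proof.* Put $r=\lfloor\sqrt m\rfloor$ and $\eta=8k/\sqrt m$. By (1),

$$
\frac{4k}r\le\eta,\qquad\frac{4kr}{m-r}\le\eta,\qquad 2T^2\eta\le16\delta. \tag{8}
$$

By (F3), if two laws have divergence at most $16\delta$, then the $L^2$ norms under them of any function bounded by $2$ differ by at most $8\sqrt\delta$.

Fix $u\in S_U$ and distinct $v_1,\dots,v_r\in S_V$. For $z\in S_U$, define

$$
Z^z_j=\begin{cases}\theta_{v_jz}&\text{if }a_{v_j}=i\text{ and }y_{zv_j}=0,\\ \bot&\text{otherwise.}\end{cases}
$$

In the second case, the register of $v_j$ need not be measured.

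**Step 1: Constructing a predictor.** Apply Lemma 7 with $K=\{u\}$, $C=C_u$, $M=(a_u,\Pi_u)$, $\Lambda_j=Z^u_j$, and $O_j=\theta_{uv_j}$. The right-hand side is at most $\log T+d+2k\le4k$. Hence some fixed index $j\le r$ satisfies

$$
\mathbf I[Z^u_j:a_u,\theta_{uv_j}\mid C_u,Z^u_{<j}]\le\eta. \tag{9}
$$

From now on, let $v=v_j$, $W=\{v_1,\dots,v_{j-1}\}$, and $Z^z=Z^z_{<j}$. The events $E_{p,q}$ refer to this pair $(u,v)$.

Using fresh randomness, draw $\phi$ from the conditional law of $Z^u_j$ given $C_u$, $Z^u$, and the event $Z^u_j\ne\bot$. If this event has conditional probability zero, set $\phi=1$. Thus $|\phi|=1$, and $\phi$ is generated from $(C_u,Z^u)$ alone, whatever the actual label of $v$ is.

Since the indicator of $Z^u_j\ne\bot$ is a function of $Z^u_j$, inequality (9) remains true if we also condition on it. Write the resulting mutual information as an expected divergence, and keep only the contribution of the event $\{a_u=p,\ Z^u_j\ne\bot\}=E_{p,i}$. It follows that, given $E_{p,i}$, the law of $(\theta_{uv},\theta_{vu})$ has divergence at most $2T^2\eta\le16\delta$ from the law of $(\theta_{uv},\phi)$. By (7) and Lemma 6,

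$$
\|\theta_{uv}\phi-1\|_{p,i}\le\varepsilon(p,i)+8\sqrt\delta\le16\sqrt\delta\qquad\text{for }p\in\{i,i+1\}. \tag{10}
$$

**Step 2: Changing the label of $v$.** Let $C$ consist of $C_u$ and the labels of $S_U\cup W$. Let $K=W\cup\{u\}$, and let $M$ consist of the local transcripts of $K$. By (3), $(C,M)$ determines the measurement $O_z=(\theta_{uz},Z^u)$ for every $z\in S_V\setminus W$.

The labels of these nodes $z$ are independent given $C$, as each is either fixed or uniform. Lemma 7 gives

$$
\sum_{z\in S_V\setminus W}\mathbf I[a_z:\theta_{uz},Z^u\mid C]\le r(d+2k)\le4kr .
$$

The terms are equal by symmetry. By (8), the term for $z=v$ is at most $\eta$.

The event $\{a_u=p,\ y_{uv}=0\}$ is determined by $C$, and on it $a_v$ is uniform and independent of $C$. By (F4), the laws of $(C,\theta_{uv},Z^u)$ given $E_{p,q}$ and given $E_{p,i}$ both have divergence at most $16\delta$ from a common law. The same holds for $(\theta_{uv},\phi)$, because $C$ contains $C_u$. With (10), this yields

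$$
\|\theta_{uv}\phi-1\|_{p,q}\le32\sqrt\delta\qquad\text{for }p\in\{i,i+1\}. \tag{11}
$$

**Step 3: Changing the label of $u$.** Call $z\in S_U$ *hidden* if $a_z\in\{i,i+1\}$ and $y_{zv}=0$. Let $C'$ consist of $C_0$, the set of hidden nodes, and the labels of all other nodes of $S$.

This variable determines $N(v)\cap S$, since no hidden node is adjacent to $v$. It also determines $N(w)\cap S$ for each $w\in W$ with $a_w=i$, since such a node is near to a hidden node under both of its possible labels. These are the only nodes of $W$ that are ever measured.

Let $K=W\cup\{v\}$, and let $M$ consist of the local transcripts of $K$. By (3), $(C',M)$ determines the measurement $(\theta_{vz},Z^z)$ for every $z\in S_U$. The labels of $S_U$ are independent given $C'$. Lemma 7 and symmetry give

$$
\mathbf I[a_u:\theta_{vu},Z^u\mid C']\le4kr/m\le\eta .
$$

The event $E_{i,q}\cup E_{i+1,q}$ is determined by $C'$, and on it $a_u$ is uniform on $\{i,i+1\}$ and independent of $C'$. Also, $C'$ determines $C_u$. Applying (F4) as in Step 2, we obtain

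$$
\|\theta_{vu}-\phi\|_{i+1,q}\le\|\theta_{vu}-\phi\|_{i,q}+16\sqrt\delta. \tag{12}
$$

**Combining the steps.** The variables $\theta_{uv}$, $\theta_{vu}$, and $\phi$ come from disjoint registers, so they have a joint distribution. Since $|\theta_{uv}|=1$,

$$
|\theta_{vu}-\phi|=\big|(\theta_{uv}\theta_{vu}-1)-(\theta_{uv}\phi-1)\big| .
$$

By (7), (11), and the triangle inequality, $\varepsilon(p,q)$ and $\|\theta_{vu}-\phi\|_{p,q}$ differ by at most $32\sqrt\delta$ for $p\in\{i,i+1\}$. Together with (12), this proves the lemma. ∎

Starting from $\varepsilon(0,0)\le8\sqrt\delta$ and applying Lemma 8 for $i=0,\dots,t$, we get $\varepsilon(t+1,0)\le80T\sqrt\delta=80\sqrt\zeta$. Hence, for any $u\in S_U$ and $v\in S_V$,

$$
\Pr[\sigma_{uv}\sigma_{vu}X\notin\mathcal L\mid E_{t+1,0}]\le3200\,\zeta=0.032. \tag{13}
$$

It remains to consider the outputs. We say that *$u$ drops $v$* if $\alpha_{uv}(X_u)\in A^1_{uv}$ and node $u$ does not output $uv$ when given the local transcript $\Pi_u$ and the neighborhood described by $\alpha_{uv}(X_u)$ with $v$ present. The event that $v$ drops $u$ is defined symmetrically.

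**Lemma 9.** *Given any $E_{p,q}$, each of the events "$u$ drops $v$" and "$v$ drops $u$" has probability at least $0.74$.*

*Proof.* First let $q=p$. A correct output has at most $10^{-6}n^2/t\le\zeta n^2/T$ edges. By symmetry, the probability that the output on $G$ is correct and contains $uv$ is at most $\zeta n^2/(T\lfloor n/2\rfloor^2)$. The event $\{a_u=a_v,\ y_{uv}=1\}$ has probability $1/(2T)$, and the algorithm errs with probability at most $1/4$ on every graph. Using rotations, we get

$$
\Pr[u\text{ outputs }uv\mid E^+_{p,p}]\le\tfrac14+9\zeta .
$$

If $u$ does not drop $v$, then either the insertion fails or $u$ outputs $uv$ in $\tilde\omega$. By Lemmas 5 and 6, this has probability at most $\frac14+9\zeta+16\delta$ given $E_{p,p}$.

Now let $q$ be arbitrary. Whether $u$ drops $v$ is determined by $(C_u,a_u,\Pi_u,X_u)$. The labels of $S_V$ are independent given $(C_u,a_u)$, so the chain rule and symmetry give

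$$
\mathbf I[a_v:\Pi_u,X_u\mid C_u,a_u]\le\frac{d+2k}m\le\frac{16\delta}{2T^2}.
$$

By (F4), the laws of $(C_u,a_u,\Pi_u,X_u)$ given $E_{p,q}$ and given $E_{p,p}$ both have divergence at most $16\delta$ from a common law. By Pinsker's inequality, their total variation distance is at most $6\sqrt\delta$. Thus, given $E_{p,q}$, node $u$ fails to drop $v$ with probability at most

$$
\tfrac14+9\zeta+16\delta+6\sqrt\delta\le0.26 .
$$

For $v$, exchange the sides and compare $E_{p,q}$ with $E_{q,q}$. ∎

Condition on $E_{t+1,0}$. By (13) and Lemma 9, with probability at least $1-0.032-0.52>1/4$, the two endpoints drop each other and $\sigma_{uv}\sigma_{vu}X\in\mathcal L$.

In this case the insertion succeeds. The first two conditions of (4) are part of the definition of dropping. The third follows from membership in $\mathcal L$, because $\beta_{uv}$ and $\beta_{vu}$ leave first coordinates unchanged.

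By Lemma 5, the run on $G(\tilde\omega)\cup\{uv\}$ has transcript $\Pi$, so neither endpoint outputs $uv$. By Lemma 3, the output is not a $(2t-1)$-spanner. Since $\omega\mapsto\tilde\omega$ preserves probability, the algorithm errs with probability more than $1/4$ on $G\cup\{uv\}$ when the sample is conditioned on $E^+_{t+1,0}$. This input is independent of the coins, which contradicts the error guarantee. Theorem 1 follows. ∎

### 5.2 Lower Bounds for Distributed Spanner Algorithms

In our range of $t$, we have $n^{3/2}/t^9\ge n^{1.05}$, so the additive term $O(n)$ in Lemma 2 is negligible. Combining that lemma with Theorem 1 gives the next two results.

**Theorem 2.** *Let $2\le t\le n^{1/20}$. Consider an event-driven algorithm in the asynchronous $\mathsf{KT}_1$ clique that, on every graph, outputs with probability at least $3/4$ a $(2t-1)$-spanner with at most $10^{-6}n^2/t$ edges. Its communication complexity is $\Omega(n^{3/2}/t^9)$ bits.*

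**Theorem 3.** *Let $2\le t\le n^{1/20}$. Every $\tau$-round sparse $(2t-1)$-spanner algorithm in the congested clique or the $\mathsf{CONGEST}$ $\mathsf{KT}_1$ model has message complexity*

$$
\Omega\Big(\frac{n^{3/2}}{t^9\log(n\tau)}\Big).
$$

*For $\tau\le\mathrm{poly}(n)$, its communication complexity is $\Omega(n^{3/2}/t^9)$ bits, counting sender IDs.*

Some restriction on $\tau$ is necessary, because time encoding solves every graph problem with $\tilde O(n)$ bits in exponentially many rounds [Rob21, Appendix A].

**Theorem 4.** *Let $2\le t\le n^{1/20}$. Every sparse $(2t-1)$-spanner algorithm needs $\Omega(\sqrt n/(t^9\log^2n))$ rounds in the node-capacitated clique, and $\Omega(\sqrt n/(t^9\log n))$ rounds in push-pull gossip with $O(\log n)$-bit messages.*

*Proof.* We may assume that $\tau\le n$. The congested clique simulates either model with a constant factor overhead in rounds. The simulation sends $O(\tau n\log n)$ messages in the first case and $O(\tau n)$ in the second. Now apply Theorem 3. ∎

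## 6 Future Work and Open Problems

Lemma 8 needs many more than $k$ registers to form a predictor, and together they must hold far fewer than $n$ qubits. Going beyond $n^{3/2}$ therefore seems to require another idea.

**Open Problem 1.** For a fixed $t\ge2$, does a $(2t-1)$-spanner with $\tilde O(n^{1+1/t})$ edges require $n^{3/2+\Omega(1)}$ bits when the number of rounds is polynomial?

We have not optimized the factor $t^9$. Some dependence on the stretch is unavoidable, since a spanning tree can be found with $\tilde O(n)$ bits [KKT15].

**Open Problem 2.** What is the smallest stretch for which a spanner with $\tilde O(n)$ edges can be constructed with $\tilde O(n)$ bits in polynomially many rounds?

## Appendix: Tools from Information Theory

We write $\mathbf H$ for entropy, $\mathbf I$ for mutual information, and $\mathbf D(P\|Q)=\mathbf E_P\log(P/Q)$ for the divergence of $P$ from $Q$. See [CT06] for the classical background.

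**(F1) Prefix-free codes.** The codewords $s$ of a prefix-free code satisfy Kraft's inequality $\sum_s2^{-|s|}\le1$. The entropy of a random codeword is at most its expected length.

**(F2) Divergence.** Divergence is nonnegative and convex, obeys the chain rule, and does not increase when the same randomized map is applied to both laws. It is superadditive against product laws: $\mathbf D(P\|\prod_jQ_j)\ge\sum_j\mathbf D(P_j\|Q_j)$, where the $P_j$ are the marginals of $P$. For finite sets $A\subseteq B$, the uniform law on $A$ has divergence $\log(|B|/|A|)$ from the uniform law on $B$.

**(F3) Distances.** We have Pinsker's inequality $\|P-Q\|_1\le\sqrt{2\mathbf D(P\|Q)}$ and the Hellinger bound $\|\sqrt P-\sqrt Q\|_2\le\sqrt{\mathbf D(P\|Q)}$. For $|f|\le2$, the latter implies

$$
\big|\,\|f\|_{L^2(P)}-\|f\|_{L^2(Q)}\big|\le\|f\cdot(\sqrt P-\sqrt Q)\|_2\le2\sqrt{\mathbf D(P\|Q)} .
$$

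**(F4) Conditioning on a value.** Let $E$ be an event determined by $C$, and suppose that $\Lambda$ and $C$ are independent given $E$. Then

$$
\mathbf D\big(\mathrm{law}(C,O\mid E,\Lambda=\lambda)\,\big\|\,\mathrm{law}(C,O\mid E)\big)\le\frac{\mathbf I[\Lambda:O\mid C]}{\Pr[E,\Lambda=\lambda]} .
$$

Indeed, $\mathbf I[\Lambda:O\mid C]$ is the expectation of the nonnegative quantity $\mathbf D(\mathrm{law}(O\mid C,\Lambda)\,\|\,\mathrm{law}(O\mid C))$. By the chain rule, the left-hand side is its conditional expectation given $E$ and $\Lambda=\lambda$.

**(F5) Holevo's bound** ([Hol73]; see [NC00, Theorem 12.1]). A density matrix $\rho$ is a positive semidefinite matrix of trace $1$. Its von Neumann entropy $\mathbf H_{\rm vN}(\rho)=-\operatorname{tr}(\rho\log\rho)$ lies between $0$ and the logarithm of the dimension. Suppose that a random variable $\Lambda$ selects a density matrix $\rho_\Lambda$, and let $O$ be the outcome of a fixed measurement of it. Then

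$$
\mathbf I[\Lambda:O]\le\mathbf H_{\rm vN}(\mathbf E\rho_\Lambda)-\mathbf E\,\mathbf H_{\rm vN}(\rho_\Lambda).
$$
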